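# Tight Hardness of Maximal-in-Range Resource Scheduling with Contiguous Time Slots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several outlets dispense a resource over $s$ time slots, and each agent can receive one contiguous interval at one outlet. For a single outlet, a constant approximation to social welfare is known under truthfulness in expectation. We ask what can be achieved by applying VCG to a fixed set of actual schedules, which gives truthfulness for every outcome of the coins. Such mechanisms are called *maximal-in-range* (MIR).

Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, we answer this for monotone valuations and polynomial-time MIR mechanisms, deterministic or randomized. For every fixed $s$ and unboundedly many outlets, the best ratio is *exactly* that of a mechanism that cuts time into blocks and matches agents to blocks. This ratio is within $1$ of $\log_2 s$, and the lower bound holds even if each agent wants one specific interval at either of two outlets. For a single outlet, the best ratio is $\log_2 s$, with a tight leading constant. The proofs use hypergraph containers in place of the usual VC-dimension argument.

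## KEYWORDS

Resource Scheduling, Mechanism Design, Maximal-in-Range Mechanisms, Hardness of Approximation

## 1 INTRODUCTION

An operator of charging stations must give each electric vehicle an uninterrupted stretch of time at one outlet, without knowing what the stretches are worth to the drivers. Anandanarayanan, Nath and Misra [3] study this problem and use VCG in two ways. If every agent wants one interval at one outlet, the optimal schedule is easy to compute and VCG applies directly. For general monotone valuations the problem is NP-hard, so they run VCG on fractional schedules and draw a schedule by lottery. For one outlet this loses a factor of about 2.

The second mechanism is truthful only in expectation. Its guarantee does not cover a driver who is risk-averse or who learns the coins. The standard remedy is to fix a tractable set of schedules in advance and run VCG on that set.

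Contiguity offers several such sets. One can fix the cut points and compute a matching, or fix the order of the agents and use dynamic programming. Since the underlying problem is 2-approximable, one might hope that a more ingenious set loses only a constant. We show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, fixing the cut points is already the best choice: exactly so for a fixed horizon and many outlets, and asymptotically so for one outlet.

### 1.1 Related Work

One line of work concerns interval scheduling. Spieksma [17] proved job interval selection APX-hard, and Bar-Noy et al. [6] gave an LP-based 2-approximation. The single-outlet mechanism of [3] combines their rounding with the framework of Lavi and Swamy [13].

A second line concerns stronger forms of truthfulness for intervals. The closest work is that of Aumann, Dombb and Hassidim [4], who give a truthful logarithmic approximation for monotone valuations on a single line. The logarithmic upper bound below is therefore not new, and its dyadic classification of intervals is standard [2]. When the value distributions are known, posted bundle prices achieve $O(\log s/\log\log s)$ [9]. We know of no earlier lower bound for MIR mechanisms in this model beyond the hardness of the optimization problem itself.

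A third line concerns the limits of MIR mechanisms, beginning with Nisan and Ronen [14]. Buchfuhrer et al. [7] and Daniely et al. [10] show that a good range shatters a large set of items, and then embed a hard problem there. Qiu and Weinberg [15] obtain tight communication bounds. We follow the same broad plan, but those hard instances use valuations on arbitrary subsets of items. With intervals, welfare maximization is easy both for a constant number of agents and for single-minded agents. Hardness has to come from many agents who each have a choice, and the range may treat every agent differently.

Our tools come from combinatorics. Lemma 1 is a weighted form of the hard-core container argument of Campos and Samotij [8] (see [5] for the container method), followed by a standard second-moment computation for spread measures in the sense of [12]. We also use dependent random choice [11]. All three arguments are proved here in the form needed.

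### 1.2 Our Contributions

We define a number $\rho(s)$ that bounds the ratio of a deterministic block-and-match mechanism, and show that $|\rho(s)-\log_2 s|\le 1$ and $\rho(2)=3/2$ (Theorem 1). Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, we then prove the following for polynomial-time MIR mechanisms, including randomized ones.

- For every fixed $s$, with the number of outlets part of the input, no such mechanism has a ratio below $\rho(s)$. This holds even if each agent wants one interval at either of two outlets (Theorem 3). Thus a single alternative outlet per agent takes the ratio from $1$ [3, Theorem 5] to its worst value over all monotone valuations.
- For a single outlet and every $\varepsilon>0$, no such mechanism has ratio $(1-\varepsilon)\log_2 s$ for all large $s$ (Theorem 4).

Both results follow from one criterion (Theorem 2). They do not apply to truthful mechanisms that are not MIR.

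**Table 1: Polynomial-time MIR mechanisms for monotone valuations.**

| Outlets | Slots | Ratio achieved | Impossible unless $\mathsf{NP}\subseteq\mathsf{P/poly}$ |
|---|---|---|---|
| unboundedly many | $s=2$ | $3/2$ | $3/2-\varepsilon$ |
| unboundedly many | any fixed $s$ | $\rho(s)$ | $\rho(s)-\varepsilon$ |
| one | growing $s$ | $\lfloor\log_2 s\rfloor+1$ | $(1-\varepsilon)\log_2 s$ |

## 2 PRELIMINARIES

### 2.1 Model

There are $n$ agents and $m$ outlets, each with slots $1,\dots,s$. A *bundle* is an interval of slots at one outlet. An *allocation* gives each agent at most one bundle, and the bundles are pairwise disjoint. Each agent reports a table of nonnegative rational values for the bundles. Values are monotone under inclusion, receiving nothing has value $0$, and utilities are quasi-linear.

An agent is *two-minded* if it has one value $\theta\ge0$ and at most two desired bundles. It obtains $\theta$ when its bundle contains one of them, and $0$ otherwise. It is a *twin* agent if its desired bundles consist of the same slots. Twin valuations are dichotomous in the sense of [3], with free disposal, when charging times may depend on the agent–outlet pair.

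### 2.2 Design Desiderata

**Definition 1 (MIR).** A deterministic allocation rule is *maximal-in-range* if for each $(n,m,s)$ there is a set of allocations, its *range*, over which it exactly maximizes reported welfare. A randomized rule is MIR if it is MIR for every fixed outcome of its coins.

With Clarke payments, an MIR rule is truthful and individually rational for every outcome of the coins. Polynomial time always means worst-case polynomial time.

**Definition 2 (Ratio).** A mechanism has *ratio* $\alpha\geq 1$ if, on every profile, its expected welfare is at least $1/\alpha$ times the optimum.

We reduce from MAX-2SAT(3), in which clauses have at most two literals and each variable occurs in at most three clauses. Computing the maximum number of simultaneously satisfiable clauses is NP-hard [16].

## 3 PROBLEM SETUP

A *weighted packing* $\omega$ is a set of disjoint intervals of $\{1,\dots,s\}$ with nonnegative rational weights. Its total weight is $|\omega|$. For a partition $P$ of the slots into intervals, called *blocks*, define

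$$\mathrm{gain}(P,\omega)=\sum_{B\in P}\max\{\omega(v):v\subseteq B\},\qquad 
\rho(s)=\sup_{\omega_1,\dots,\omega_q}\frac{\sum_j|\omega_j|}{\max_P\sum_j \mathrm{gain}(P,\omega_j)}.$$

An empty maximum is $0$, and the supremum is over finite lists of positive total weight.

**Algorithm 1: BLOCK mechanism, for a fixed family $\mathcal P$ of partitions**

1. For each $P\in\mathcal P$, cut every outlet according to $P$, and compute a maximum-weight matching of agents to the resulting bundles.
2. Return the best of these matchings, with Clarke payments.

**Theorem 1.** *BLOCK is deterministic and MIR. For monotone valuations and any number of outlets:*

1. *With all $2^{s-1}$ partitions, it has ratio $\rho(s)$ and runs in polynomial time for fixed $s$.*
2. *With $\lfloor\log_2s\rfloor+1$ suitable partitions, it has ratio $\lfloor\log_2 s\rfloor+1$ and runs in time polynomial in the input.*

*Moreover, $\log_2 s-1\le\rho(s)\le\lfloor\log_2s\rfloor+1$ and $\rho(2)=3/2$.*

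The proofs of Theorem 1 and of all lemmas are in the supplementary material.

## 4 A CRITERION FOR HARDNESS

Suppose that at many places a range can serve two disjoint intervals $v,w$ together, and can also serve an interval $u$ that meets both. The choice between $u$ and $\{v,w\}$ can encode a Boolean variable. We will show that hardness persists when $u$ is replaced by a short chain of intervals joining $v$ to $w$. The next definition measures how much welfare is available without creating such chains.

**Definition 3 (Test).** A *test* on $\sigma$ slots consists of:

- a family $F$ of intervals that covers the slots;
- a finite list of weighted packings of members of $F$, each of total weight at most $1$;
- for each $v\in F$, a neighbourhood $\Gamma(v)\subseteq F$ containing $v$;
- positive integers $\kappa$ and $D$.

We require two conditions.

- **(T1)** In every packing, each interval $v$ has weight at most $D|v|/\sigma$.
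- **(T2)** For every slot $t$, the family $F(t)=\bigcup_{v\in F:\,t\in v}\Gamma(v)$ has at most $D$ members.

For $A\subseteq F$, say that $v$ is *$A$-linked* to $w\in\Gamma(v)$ if there are $a_1,\dots,a_\kappa\in A\cap\Gamma(v)$ such that consecutive members of $v,a_1,\dots,a_\kappa,w$ intersect. Repetitions are allowed. A packing is *$A$-separated* if it is contained in $A$ and none of its members is $A$-linked to another.

Let $\lambda$ be the average total weight of the listed packings. Let $\gamma$ be the maximum, over $A$, of the average weight of their heaviest $A$-separated subpackings.

A test defines a *random instance* on $r$ *cells*, which are disjoint runs of $\sigma$ slots, at the same outlet or at different ones. There are $n=(r\sigma)^3$ agents. Each cell independently receives a uniformly random packing from the list. Each interval of that packing receives an independent uniformly random agent, who is single-minded for it with value equal to its weight. All other agents have value zero.

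If some agent is drawn twice, we set all values to zero. This has probability at most $1/(2r\sigma)$, so

$$\mathbb E[\mathrm{OPT}]\ge r\lambda-1. \tag{1}$$

**Theorem 2.** *Fix a test and $\varepsilon\in(0,1]$, and put $c=5\cdot1260^\kappa$. Let $Q$ and $r$ be integers with*

$$Q\ge\max\{1000,\ \kappa,\ 4D^{\kappa+3}/\varepsilon,\ 9\ln(r\sigma)\},\qquad r\ge Q^{c}.$$

*Suppose a deterministic MIR rule $f$ has expected welfare at least $r(\gamma+\varepsilon)$ on the random instance. Then a randomized algorithm solves MAX-2SAT(3) on at most $Q$ variables with probability at least $0.6$. It uses time and advice polynomial in $n,m,s$, and one call to $f$.*

*All agents in that call are two-minded. If $\Gamma(v)=F$ for all $v$, then each agent's desired intervals occupy the same position in their cells.*

If $f$ runs in polynomial time and $n,m,s$ are polynomial in $Q$, then repeating the algorithm and fixing its coins gives circuits of size polynomial in $Q$ [1].

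### 4.1 Containers for the range

Fix the data of Theorem 2. We use $F$, $\Gamma$ and $F(t)$ also for their copies in each cell, and write $L=r\sigma$ for the total number of slots in the cells.

A *request* is a pair $(i,v)$ of an agent and an interval. A set of requests is *servable* if its agents are distinct and some allocation in the range of $f$ gives each of them a bundle containing its interval. Subsets of servable sets are servable, and the intervals of a servable set are disjoint.

We generate a random *pattern* as follows. Choose a uniform slot $t$. According to a fair coin, draw either one or two independent requests, each with a uniform agent and a uniform member of $F(t)$. The pattern is the set of requests drawn. Let $\mu$ be its distribution and $V$ its support. Then

$$\mu(\pi)\le 2/n\ \text{ for all }\pi\in V,\qquad |V|+1\le 2LD^2n^2+1\le n^3\le e^Q. \tag{2}$$

A random set $X\subseteq V$ is *$h$-spread* if $|X|\le h$ always, and $\Pr[T\subseteq X]\le\prod_{\pi\in T}h\mu(\pi)$ for every $T\subseteq V$. A set $C\subseteq V$ is *$h$-safe* if, for every $h$-spread random subset $X$ of $C$, the union of the patterns in $X$ is servable with probability at least $3/4$.

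**Lemma 1.** *Let $h$ be a positive integer with $n\ge20h^2$. There is a family of at most $\exp(200h^4Q)$ sets, each $h$-safe, such that for every servable $Y$ some member of the family contains all patterns $\pi\in V$ with $\pi\subseteq Y$.*

### 4.2 Finding and shortening chains

The *density* of an interval $v$ in $C$ is the fraction of agents $i$ with $\{(i,v)\}\in C$. The density of a pair $(v,w)$ is the fraction of ordered pairs $(i,j)$ with $\{(i,v),(j,w)\}\in C$.

**Definition 4 (Witness).** An *$(h,R,k)$-witness* consists of an $h$-safe set $C$, a set $Z$ of at least $L/R$ slots, and for each $t\in Z$ a chain

$$a_0(t),a_1(t),\dots,a_k(t),w(t)\in F(t)$$

in which consecutive intervals intersect. The pair $(a_0(t),w(t))$ and each of $a_1(t),\dots,a_k(t)$ must have density at least $1/R$ in $C$.

There are too few containers for the mechanism to tailor one to the random instance. High welfare therefore forces a witness.

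**Lemma 2.** *There is a $(Q^{1260^\kappa},Q,\kappa)$-witness. If $\Gamma(v)=F$ for all $v$, its chains can be taken to occupy the same position in their cells.*

Given a witness, we embed a formula as though $a_1$ met $w$. If it does not, the mechanism may spoil the reduction by serving $a_1$ and $w$ together. If that happens often, we obtain a witness with a shorter chain.

**Lemma 3.** *Let $Q\le R\le g$ and $1\le k\le\kappa$ be integers, with $r\ge g^{120}$. Given a $(g^{60},R,k)$-witness, at least one of the following holds.*

1. *The algorithm of Theorem 2 exists. Each of its agents with nonzero value desires the same member of the chain at one or two slots of $Z$.*
2. *We have $k\ge2$, and there is a $(g,R^{21},k-1)$-witness on a subset of $Z$, with chains $a_1(t),\dots,a_k(t),w(t)$.*

*Proof of Theorem 2.* Put $R_j=Q^{21^j}$ and $h_j=Q^{21^\kappa 60^{\kappa-j}}$. Lemma 2 gives an $(h_0,R_0,\kappa)$-witness. For $j<\kappa$, Lemma 3 applies to any $(h_j,R_j,\kappa-j)$-witness with $g=h_{j+1}$, because $h_{j+1}\ge R_j$ and $r\ge h_0^5$. Its second alternative is impossible when $j=\kappa-1$, so the first holds at some step. ∎

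## 5 MULTI-OUTLET SCENARIO

**Theorem 3.** *Fix $s$ and $\alpha<\rho(s)$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time MIR mechanism, deterministic or randomized, has ratio $\alpha$ for $s$ slots and arbitrarily many agents and outlets. This holds even if all agents are twin agents.*

*Proof.* Choose a list of packings whose quotient in the definition of $\rho(s)$ exceeds $\alpha$. Scale all weights by a common factor so that each packing has total weight at most $1$. Let each cell be an outlet, let $F$ contain all intervals, and put $\Gamma(v)=F$ and $\kappa=D=s^2$. This is a test.

For $A\subseteq F$, consider the connected components of the intersection graph of $A$. Their unions are disjoint intervals, which extend to a partition $P$. Any two members of one component are $A$-linked, since $|F|\le\kappa$. An $A$-separated subpacking of $\omega$ therefore has at most one member per component, and its weight is at most $\mathrm{gain}(P,\omega)$. Hence $\lambda/\alpha\ge\gamma+2\varepsilon$ for some constant $\varepsilon\in(0,1]$.

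For any large $Q$, set $r=Q^c$. By (1), a mechanism with ratio $\alpha$ has expected welfare at least $r(\gamma+\varepsilon)$ on the random instance. The same is true for some fixed outcome of its coins. Theorem 2, whose call uses only twin agents, now gives circuits of size polynomial in $Q$ for MAX-2SAT(3). ∎

Together with Theorem 1, this determines the optimal ratio for every fixed horizon, under the stated assumption.

## 6 SINGLE OUTLET SCENARIO

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time MIR mechanism for one outlet, deterministic or randomized, has ratio $(1-\varepsilon)\log_2s$ for all sufficiently large $s$. This holds even if all agents are two-minded.*

To obtain the leading constant, the cells must have length close to $s$ on a logarithmic scale. We therefore need a test in which $\kappa$ is constant and $D$ is polylogarithmic.

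Let $W\ge4$ and $\sigma\ge W^2$ be powers of two. View a cell as the segment $[0,\sigma]$, with unit segments as slots. A *tile* is an interval of the cell whose length $\ell$ is a power of two in $[W,\sigma/W]$ and whose left endpoint is a multiple of $\ell/W$. The number of possible lengths is

$$d=\log_2\sigma-2\log_2W+1.$$

Let $F$ be the set of tiles, and give a tile of length $\ell$ weight $\ell/\sigma$. Grouping the tiles of length $\ell$ by their left endpoint modulo $\ell$ gives $W$ packings. The list consists of all $dW$ such packings, so $\lambda\ge1-1/W$.

Put $H=2Wd$ and $\kappa=4W^2+2$. Let $\Gamma(v)$ consist of the tiles of length at least $|v|/H$ at distance at most $H|v|$ from $v$. Each slot lies in at most $Wd$ tiles, and each neighbourhood has $O(WH^2)$ tiles of each length. So this is a test with $D=O(W^4d^4)$.

**Lemma 4.** *For this test, $\gamma\le(1+\delta_W)/d$, where $\delta_W=(12+4\log_2W)/W$.*

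*Proof of Theorem 4.* Choose the constant $W$ so large that

$$\frac{1-2/W}{1-\varepsilon/2}\ge1+2\delta_W.$$

For $s=2^x$, divide the outlet into $r=2^{\lceil\varepsilon x/4\rceil}$ cells of length $\sigma=s/r$. For large $x$ we have $d\ge(1-\varepsilon/2)x$, and so $(1-\varepsilon)x\le(1-\varepsilon/2)d$. By (1) and Lemma 4, a mechanism with ratio $(1-\varepsilon)x$ has expected welfare at least

$$\frac{r(1-2/W)}{(1-\varepsilon/2)d}\ge r\left(\gamma+\frac{\delta_W}{d}\right).$$

Fix coins for which this bound holds. Apply Theorem 2 with $\delta_W/d$ in place of $\varepsilon$ and with $Q=\lfloor r^{1/c}\rfloor$. Its hypotheses hold for large $s$, because $Q=s^{\Omega(1)}$ and all the required lower bounds on $Q$ are polylogarithmic in $s$. We obtain polynomial-size circuits for MAX-2SAT(3). ∎

## 7 CONCLUSION

Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, cutting time into blocks and matching is optimal among polynomial-time MIR mechanisms. This holds exactly for a fixed horizon with unboundedly many outlets, and asymptotically for one outlet. In particular, under that assumption the constant ratio of the single-outlet mechanism in [3] cannot be recovered by running VCG over a randomly chosen set of integral schedules in polynomial time.

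Our proofs leave two questions unanswered. Can a deterministic truthful polynomial-time mechanism that is not MIR beat $\log_2 s$? And does the single-outlet bound persist for dichotomous valuations, where an agent's acceptable intervals fill one time window?

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Theorem 1

BLOCK maximizes welfare over all assignments of blocks from a common $P\in\mathcal P$, so it is MIR.

An optimal allocation defines a weighted packing $\omega_k$ at each outlet $k$, with the agents' values as weights. Give each block of $P$ to the owner of the heaviest interval inside it. By monotonicity, the resulting welfare is at least $\sum_k\mathrm{gain}(P,\omega_k)$. This proves part 1.

For $0\le j\le\lfloor\log_2s\rfloor$, let $P_j$ cut after every multiple of $2^{j+1}$. Define the *level* of an interval as the largest $j$ for which it contains a multiple of $2^j$. An interval of level $j$ lies in one block of $P_j$ and contains that block's unique odd multiple of $2^j$. Disjoint intervals of level $j$ thus lie in different blocks, and $\sum_j\mathrm{gain}(P_j,\omega)\ge|\omega|$. This proves part 2 and the upper bound on $\rho(s)$.

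For the lower bound, take one packing for each power of two $\ell\le s$ and each residue modulo $\ell$. It consists of all intervals of length $\ell$ that start at that residue, with unit weights. Consider a block of length $b$, and let $\ell^*$ be the largest power of two not exceeding $b$. Its total gain over the list is

$$\sum_{\ell\le b}\min\{\ell,\ b-\ell+1\}\le(\ell^*-1)+(b-\ell^*+1)=b.$$

So every partition has total gain at most $s$. Writing $\log_2s=k+z$ with $k$ an integer and $0\le z<1$, we get

$$\rho(s)\ge\frac1s\sum_{j=0}^k(s-2^j+1)\ge k+1-2^{1-z}\ge k+z-1.$$

The last inequality is $2-2^{1-z}\ge z$, which holds on $[0,1]$ by concavity.

For $s=2$, the first inequality gives $\rho(2)\ge3/2$. Conversely, use one block with probability $2/3$ and two blocks with probability $1/3$. The expected gain is at least $2|\omega|/3$ for every $\omega$, so $\rho(2)\le3/2$. ∎

### A.2 Proof of Lemma 1

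Let $\mathcal I$ be the downward-closed family of subsets of $V$ whose union is servable. Put $p_\pi=5h^2\mu(\pi)$, which is at most $1/2$ by (2), and put $\delta=1/(20h^2)$. For $C\subseteq V$, let $C_p$ contain each $\pi\in C$ independently with probability $p_\pi$. Note that

$$\sum_{\pi\in V}\ln\frac1{1-p_\pi}\le10h^2. \tag{3}$$

Define $\psi(J)=\Pr[J\cup V_p\in\mathcal I]$. For $J\in\mathcal I$, (3) gives $\psi(J)\ge\Pr[V_p=\emptyset]\ge e^{-10h^2}$.

**Construction.** Given a servable $Y$, let $I\in\mathcal I$ be the set of patterns of $V$ contained in $Y$. Start with $J=\emptyset$. While some $\pi\in I$ satisfies $\psi(J\cup\{\pi\})<(1-\delta)\psi(J)$, add it to $J$. This stops with $|J|\le10h^2/\delta=200h^4$. The set

$$C=\{\pi\in V:\psi(J\cup\{\pi\})\ge(1-\delta)\psi(J)\}$$

contains $I$ and is determined by $J$. By (2), at most $\exp(200h^4Q)$ sets arise in this way. It remains to show that $C$ is $h$-safe.

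**A random subset of $C$ usually lies in $\mathcal I$.** Let $U$ have the law of $V_p$ conditioned on $J\cup V_p\in\mathcal I$. For $\pi\in C$,

$$\Pr[\pi\in U]=p_\pi\,\psi(J\cup\{\pi\})/\psi(J)\ge(1-\delta)p_\pi.$$

Reveal $U\cap C$ one element at a time, and let $p'_\pi$ be the probability that $\pi\in U$ given the past. Since $\mathcal I$ is downward closed, $p'_\pi\le p_\pi$. By convexity, the relative entropy of $\mathrm{Bernoulli}(p'_\pi)$ with respect to $\mathrm{Bernoulli}(p_\pi)$ is at most

$$\left(1-\frac{p'_\pi}{p_\pi}\right)\ln\frac1{1-p_\pi}.$$

The chain rule and (3) now bound the relative entropy of $U\cap C$ with respect to $C_p$ by $10h^2\delta=1/2$. Since $U\cap C$ always lies in $\mathcal I$, that relative entropy is at least $-\ln\Pr[C_p\in\mathcal I]$. Therefore

$$\Pr[C_p\in\mathcal I]\ge e^{-1/2}>1/2. \tag{4}$$

**Safety.** Suppose $X\subseteq C$ is $h$-spread and $\Pr[X\notin\mathcal I]>1/4$. Let $B,B'$ be independent copies of $X$ conditioned on $X\notin\mathcal I$. Define a function of $C_p$ by

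$$\Psi=\mathbb E_B\Big[\mathbf 1[B\subseteq C_p]\prod_{\pi\in B}p_\pi^{-1}\Big].$$

Then $\mathbb E\Psi=1$. Using $\Pr[T\subseteq B']\le4\prod_{\pi\in T}h\mu(\pi)$ and $|B|\le h$, we get

$$\mathbb E\Psi^2=\mathbb E\prod_{\pi\in B\cap B'}p_\pi^{-1}\le\mathbb E_B\sum_{T\subseteq B}\Pr[T\subseteq B']\prod_{\pi\in T}p_\pi^{-1}\le1+4\Big(\big(1+\tfrac1{5h}\big)^h-1\Big)<2.$$

By Cauchy–Schwarz, $\Pr[\Psi>0]>1/2$. But $\Psi>0$ implies $C_p\notin\mathcal I$, which contradicts (4). ∎

### A.3 Proof of Lemma 2

Let $h=Q^{1260^\kappa}$, so that $r\ge h^5$, and take the family from Lemma 1.

For a member $C$ and a cell $q$, consider the requests drawn in $q$ by the random instance. Let $G_q(C)$ be the largest weight of a subset of them such that every pattern of $V$ inside the subset belongs to $C$. For fixed $C$, the variables $G_q(C)$ are independent and lie in $[0,1]$. By Lemma 1, the welfare of $f$ is at most $\max_C\sum_qG_q(C)$.

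Hoeffding's lemma and the standard bound on the expected maximum of sub-Gaussian variables give

$$r(\gamma+\varepsilon)\le\max_C\sum_q\mathbb E\,G_q(C)+\sqrt{100\,rh^4Q}\le\max_C\sum_q\mathbb E\,G_q(C)+\frac{\varepsilon r}{4}. \tag{5}$$

Fix a maximizing $C$. Call an interval or a pair *dense* if its density in $C$ is at least $\eta=\varepsilon/(4D)$. Note that $\eta\ge1/Q$.

In cell $q$, let $A$ be the set of dense members of $F$. Call $v\in F$ *exposed* if it is $A$-linked to some $w$ for which $(v,w)$ is dense. Let $\beta_q$ be the fraction of the cell covered by exposed intervals. By (T1), the exposed members of any listed packing have total weight at most $D\beta_q$.

Call a member $v$ of the drawn packing *exceptional* if either of the following holds:

- its request forms a pattern in $C$, although $v$ is not dense;
- its request and that of another member $w\in\Gamma(v)$ form a pattern in $C$, although $(v,w)$ is not dense.

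Given the packing, $v$ is exceptional with probability at most $|\Gamma(v)|\eta\le\varepsilon/4$.

Take a subset attaining $G_q(C)$, and delete its exposed and exceptional members. The remainder is contained in $A$. It is also $A$-separated: if a remaining $v$ were $A$-linked to another remaining $w$, their pattern would lie in $V$ and hence in $C$, so $(v,w)$ would be dense and $v$ exposed. Consequently,

$$\mathbb E\,G_q(C)\le\gamma+\varepsilon/4+D\beta_q.$$

By (5), at least $\varepsilon L/(2D)$ slots lie in exposed intervals. For each such slot $t$, the definition of exposure supplies a chain in $F(t)$ with the required densities.

Finally, order each $F(t)$ by endpoints, and keep only the slots whose chain has the most frequent tuple of ranks. At least $\varepsilon L/(2D^{\kappa+3})\ge L/Q$ slots remain. If $\Gamma(v)=F$ for all $v$, then equal ranks mean equal positions within the cells. ∎

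### A.4 Proof of Lemma 3

Write $v(t)=a_0(t)$ and $u(t)=a_1(t)$. These two intervals intersect.

Let $\varphi$ be the input formula. Remove tautological clauses and repeated literals, repeatedly fix variables that occur with only one sign, and flip signs where necessary. This changes the optimum by a known amount. We may thus assume that each variable has exactly one positive occurrence and at most two negative ones. Let $\nu\le R$ be the number of variables and $\mathrm{opt}$ the optimum. There are at most $3R$ clauses.

**Step 1: Preparing the witness.** For $t\in Z$, let $U_t=\{i:\{(i,u(t))\}\in C\}$, so that $|U_t|\ge n/R$. Call $(t,t')$ *poor* if $|U_t\cap U_{t'}|<n/R^6$.

For a uniform agent $i_0$, let $Z_1=\{t\in Z:i_0\in U_t\}$, and let $b$ count the poor ordered pairs in $Z_1$. Then $\mathbb E|Z_1|^2\ge|Z|^2/R^2$ and $\mathbb Eb\le|Z|^2/R^6$. So we can fix $i_0$ with $|Z_1|^2-R^4b/2\ge|Z|^2/(2R^2)$. This gives

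$$|Z_1|\ge\frac{L}{2R^2},\qquad b\le\frac{2|Z_1|^2}{R^4}.$$

Consider the triples $(t,i,j)$ with $t\in Z_1$ whose pattern $\{(i,v(t)),(j,w(t))\}$ lies in $C$. Their number $e$ satisfies

$$e\ge\frac{|Z_1|n^2}{R}\ge\frac{Ln^2}{2R^3}.$$

Whenever some agent occurs in one of the two agent positions in at least one but fewer than $e/(4n)$ remaining triples, delete those triples. There are at most $2n$ such deletions, so the remaining set $E$ has at least $e/2$ triples. The witness and $E$ do not depend on $\varphi$, and they form the advice.

**Step 2: The random embedding.** Put $K=R^{26}g^4$. Make $K$ independent *copies* of the following experiment.

- For each variable $x$, draw $(t_x,i_x,j_x)$ uniformly from $E$. Then draw $(t'_x,j'_x)$ uniformly subject to $(t'_x,i_x,j'_x)\in E$, and $(t''_x,i''_x)$ uniformly subject to $(t''_x,i''_x,j_x)\in E$.
- Attach the positive occurrence of $x$ to $t_x$, and its negative occurrences to $t'_x$ and $t''_x$, at most one to each.
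- For each clause $y$, draw an agent $z_y$ uniformly from the intersection of the sets $U_t$ over its one or two slots. If its two slots form a poor pair, draw $z_y$ uniformly from all agents instead, and mark the copy *discarded*.

Each of the three triples of a variable is marginally uniform on $E$. Its slot therefore takes any given value with probability at most $2n^2/e\le2R/|Z_1|$. Different variables are independent, so a clause has a poor pair with probability at most $8/R^2$. A copy is thus discarded with probability at most $24/R$. By Markov's inequality, the number $K'$ of retained copies is at least $K/2$ with probability at least $1-48/R$.

We also draw *anchors*, which will preserve the rest of the chain. For each $\ell=2,\dots,k$, draw $K$ independent uniform elements of

$$E_\ell=\{(t,i):t\in Z,\ \{(i,a_\ell(t))\}\in C\},\qquad\text{where }|E_\ell|\ge Ln/R^2.$$

In all, we have drawn at most $4RK$ slot coordinates and at most $8RK$ agent coordinates. Conditional on the earlier draws, each draw has point probabilities at most $R^6$ times those of the uniform distribution on its coordinates. This gives the following bound.

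> **(∗)** Any $q$ coordinates take prescribed values with probability at most $R^{6q}$ times the corresponding probability for independent uniform coordinates.

A *clash* occurs if two slot coordinates lie in the same cell or two agent coordinates coincide. By (∗), and since $n\ge r\ge g^{120}$, a clash has probability at most $40R^{14}K^2/r<0.001$.

If there is a clash or $K'<K/2$, the algorithm gives up. Otherwise it calls $f$ on the following profile.

- In each retained copy, $i_x$ has value $1$ for $v(t_x)$ or $v(t'_x)$, and $j_x$ has value $1$ for $w(t_x)$ or $w(t''_x)$.
- In each retained copy, $z_y$ has value $1$ for $u(t)$ at any of its slots.
- The agent of an anchor $(t,i)\in E_\ell$ has value $6RK$ for $a_\ell(t)$.
- Every other agent has value $0$.

There are at most $5RK$ agents of value $1$, so one anchor outweighs all of them. If $f$ serves $\tau$ agents of value $1$, the algorithm outputs $\lfloor\tau/K'\rfloor-2\nu$.

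**Step 3: The range contains a good allocation.** Fix an optimal truth assignment, and choose a true literal in each satisfied clause. Let $X\subseteq C$ consist of all anchor patterns and, for each retained copy:

- the pattern of $(t_x,i_x,j_x)$, for each false $x$;
- the patterns of $(t'_x,i_x,j'_x)$ and $(t''_x,i''_x,j_x)$, for each true $x$;
- the pattern $\{(z_y,u(t))\}$, for each satisfied clause $y$, where $t$ is the slot of its chosen literal.

We define $X$ whether or not the algorithm gives up. Counting discarded copies too, this description has at most $4RK$ entries. They depend on pairwise disjoint sets of at most three coordinates each.

If its coordinates were uniform, an entry would have its slot in $Z$ and equal a given pattern $\pi$ with probability at most $2D^2\mu(\pi)\le R\mu(\pi)$. Applying (∗) and summing over the assignments of the members of $T$ to distinct entries gives

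$$\Pr[T\subseteq X]\le\prod_{\pi\in T}4R^{20}K\,\mu(\pi).$$

Since $4R^{20}K\le g^{60}$, the set $X$ is $g^{60}$-spread. As $C$ is $g^{60}$-safe, with probability at least $0.75-0.048-0.001>0.7$ the algorithm calls $f$ and the union of $X$ is servable. Because $f$ is MIR, in that event

$$f\text{ serves every anchor, and }\ \tau\ge K'(2\nu+\mathrm{opt}). \tag{6}$$

**Step 4: When the output is correct.** Let $Y$ contain one served request for each agent who obtains positive value from $f$. Then $Y$ is servable, and below an agent is "served at $t$" if its request in $Y$ is the one at $t$. Call a retained copy *dirty* if, for some $x$ and some $t\in\{t_x,t''_x\}$, both $j_x$ and a clause agent are served at $t$.

Consider a retained copy that is not dirty. Call $x$ *conflicted* if clause agents are served at $t_x$ and at one of $t'_x,t''_x$. If they are served at $t_x$ and $t'_x$, then $i_x$ is unserved, because $u$ meets $v$. If they are served at $t_x$ and $t''_x$, then $j_x$ is unserved, because the copy is not dirty. So every conflicted variable has an unserved agent.

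Set $x$ true exactly when no clause agent is served at $t'_x$ or $t''_x$. This satisfies all served clauses, except for at most one per conflicted variable. The copy therefore serves at most $2\nu+\mathrm{opt}$ agents.

A dirty copy serves at most $2\nu+3R$ agents. If fewer than $K/(6R)$ copies are dirty, then

$$\tau<K'(2\nu+\mathrm{opt})+K/2\le K'(2\nu+\mathrm{opt}+1).$$

Together with (6), this shows that the output is $\mathrm{opt}$.

If the algorithm succeeds with probability at least $0.6$ on every formula, the first alternative of the lemma holds. Otherwise, fix a formula on which it does not. With probability greater than $0.1$, the rule $f$ then serves all anchors and at least $K/(6R)$ copies are dirty. A dirty copy requires $u(t)$ and $w(t)$ to be disjoint, so $k\ge2$.

**Step 5: A shorter witness.** Apply Lemma 1 with $h=g$. Say that a set $C'$ *hits* a copy if it contains one of the patterns $\{(z_y,u(t)),(j_x,w(t))\}$, where $t\in\{t_x,t''_x\}$ and $y$ is the clause attached to $t$. Each copy has at most $2R$ such patterns, and they all lie in $V$.

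By averaging over the family, there is a fixed $g$-safe set $C'$ that contains all anchor patterns and hits at least $K/(6R)$ copies with probability greater than

$$0.1\exp(-200g^4R)>\exp(-R^2g^4). \tag{7}$$

The copies are hit independently, with a common probability $\theta$. If $\theta\le1/(12R)$, Hoeffding's inequality would bound the probability of so many hits by $\exp(-K/(72R^2))$, contradicting (7). Let $d_t$ be the density of $(u(t),w(t))$ in $C'$. By (∗),

$$\frac1{12R}<\theta\le2R\cdot R^{18}\cdot\frac1L\sum_{t\in Z}d_t.$$

Thus $\sum_{t\in Z}d_t\ge3LR^{-21}$, and at least $2LR^{-21}$ slots of $Z$ have $d_t\ge R^{-21}$.

Next, for each $\ell\geq 2$, the set $C'$ omits the patterns of at most an $R^{-24}$ fraction of $E_\ell$. Otherwise it would contain all $K$ anchors from $E_\ell$ with probability at most $\exp(-KR^{-24})=\exp(-R^2g^4)$, again contradicting (7).

A slot $t\in Z$ at which $a_\ell(t)$ has density below $1/(2R)$ in $C'$ accounts for at least $n/(2R)$ omitted elements of $E_\ell$. There are therefore at most $2LR^{-23}$ such slots for each $\ell$, and at most $LR^{-21}$ over all $\ell$.

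After removing them, at least $LR^{-21}$ slots remain at which the pair $(a_1(t),w(t))$ and all of $a_2(t),\dots,a_k(t)$ have density at least $R^{-21}$ in $C'$. These slots and $C'$ form the required witness. ∎

### A.5 Proof of Lemma 4

Fix $A\subseteq F$, and select an $A$-separated subpacking of each listed packing. Give a tile of length $\ell$ *mass* $\ell/W$. Each tile belongs to exactly one packing, so the average selected weight equals the total selected mass divided by $d\sigma$. We show that this mass is at most $(1+\delta_W)\sigma$.

**Cutting the cell.** For an integer $x\in[0,\sigma]$, let $\Lambda(x)$ be the largest length of a tile of $A$ with $x$ in its interior, or $0$ if there is none. Process the integers in nondecreasing order of $\Lambda$. Make $x$ a *cut* unless an earlier cut lies at distance less than $W\Lambda(x)$. In particular, $0$ and $\sigma$ are cuts.

Any two cuts $x,x'$ are at distance at least $W\max\{\Lambda(x),\Lambda(x')\}$. So the sum of $\Lambda$ over the cuts is at most $\sigma/W$. At most $W$ tiles of each length have a given point in their interior, so the tiles of $A$ that cross a cut $x$ have mass at most $2\Lambda(x)$. All tiles of $A$ that cross cuts thus have mass at most $2\sigma/W$.

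Now consider a block of length $b$ between consecutive cuts. The *depth* of a point of the block is its distance to the nearer end. An interior integer $x$ of depth $y$ was rejected as a cut, so $\Lambda(x)>y/W$.

**Claim.** Let $v,w\in A$ be tiles of length $\ell$ in the block. Suppose their midpoints have depth at least $y\ge\ell/2$ and lie at distance $z\le\min\{2Wy,H\ell\}$. Then $v$ is $A$-linked to $w$.

To prove the claim, consider the segment between the two midpoints, which are integers. Every integer in it has depth at least $y$, and so is interior to a tile of $A$ of length greater than $y/W\ge\ell/H$. The interiors of these tiles cover the segment.

Take a minimal subcover and order it from left to right. Consecutive members intersect, no point lies in three members, and all members except the first and last lie within the segment. The subcover therefore has at most $2+2zW/y\le\kappa$ members. All of them lie in $\Gamma(v)$, and so does $w$. Repeating a member if necessary gives the required chain, and the claim follows.

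**Long tiles.** Suppose $\ell\ge b/W$. The claim with $y=\ell/2$ shows that each packing of length $\ell$ has at most one selected tile in the block. At most $\min\{W,\ (b-\ell)W/\ell+1\}$ of these packings have any tile in the block. Let $\ell^*$ be the largest power of two not exceeding $b$. The selected long tiles have mass at most

$$\sum_{\ell<\ell^*}\ell+\left(b-\ell^*+\frac{\ell^*}{W}\right)\le b+\frac bW.$$

**Short tiles.** Suppose $\ell<b/W$, and fix one packing of length $\ell$. Classify its selected tiles in the block by the half of the block that contains the midpoint, and by the range $[y,2y)$ that contains the midpoint's depth. Here $y=\ell/2,\ell,2\ell,\dots$, with $y\le b/2$.

By the claim, two midpoints in one class are more than $H\ell$ apart. A class therefore has at most $1+y/(H\ell)$ tiles. There are at most $\log_2(2b/\ell)$ values of $y$, and they sum to at most $b$. Summing over the classes and the $W$ packings, the selected tiles of length $\ell$ have mass at most

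$$2\ell\log_2(2b/\ell)+2b/H.$$

The function $x\log_2(2/x)$ is increasing on $(0,1/4]$. So the total mass of the selected short tiles is at most

$$\frac{2b}{W}\sum_{j\ge0}2^{-j}\big(\log_2(2W)+j\big)+\frac{2bd}{H}=\frac{b\,(9+4\log_2W)}{W}.$$

Adding the long and short tiles over all blocks, together with the tiles that cross cuts, gives mass at most $\sigma\big(1+(12+4\log_2W)/W\big)=(1+\delta_W)\sigma$. ∎
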